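\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{When is selector control optimal for monotone systems with unknown dynamics?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-input nonlinear monotone systems that start at rest, have non-negative inputs, and must keep their outputs below constant limits. The dynamics are unknown, except that the incremental impulse responses lie in given convex sets. If each set has a summable greatest element, a min selector with linear output-feedback loops never violates a limit. Moreover, on every plant in the class and at every time, it applies the largest input among all controllers whose input can always be frozen safely. For exponential bounds, the loops are PI controllers with ordinary anti-windup. For several classes with concave step responses or integrators, the selector maximizes the cumulative input among all controllers that are safe on the class, including adaptive and learning ones. For a single output, we give necessary and sufficient conditions for a linear loop to be optimal in two of these settings. The results are applied to the fast charging of nonlinear isothermal battery models.
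\end{abstract}

\section{INTRODUCTION}

A common way to push a process to its limits is to assign one PI controller to each constrained variable and apply the smallest of their outputs~\cite{AH,Skog}. This architecture is known as selector control. It needs neither a detailed model nor a state estimate, and it is usually regarded as an inexpensive substitute for an optimal controller.

Taghavian, Drummond and Johansson~\cite{TDJ} asked when it is optimal for monotone systems. They studied the bang-ride policy, which uses the exact model and state to apply the largest currently feasible input. They proved that this policy is optimal in several cases, including linear plants with concave step responses. Related conditions appear in~\cite{Drummond,Shi}. The selector with PID loops enters~\cite{TDJ} only as a heuristic approximation, and the existence of gains and anti-windup that keep it feasible at all times is left open. Feasibility is also left open for the model-free charging algorithm of~\cite{TAJ}.

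Selectors are used mainly when no accurate model is available. Their natural competitors are therefore the other controllers that must respect the limits without one. Such a controller may store all its data, probe the plant, and solve optimization problems online. One would expect it to beat a fixed PI loop on at least some plants. We identify broad classes of monotone systems in which it cannot do so on any plant.

\subsection{Contributions}

Throughout, the plant starts at rest, the input is non-negative, and the limits are constant. The plant is known only to belong to a class of nonlinear systems defined by bounds on the incremental impulse responses. A controller is \emph{safe} if it respects the limits on the whole class. It is \emph{fail-safe} if it still does so when its input is frozen at an arbitrary time.

Under an envelope condition on the class, we construct a selector with linear loops that is safe (Theorem~\ref{thm:main}). For summable pointwise envelopes, it maximizes every monotone cost among fail-safe controllers. For concave classes whose envelopes share a common shape, and for integrating classes, it maximizes the cumulative input among all safe controllers. These statements are exact, and hold for each plant and each horizon separately. Exponential envelopes give PI loops with back-calculation, which answers the feasibility question of~\cite{TDJ} for nonlinear monotone plants with such envelopes. If a pointwise envelope is only known to hold for increasing inputs, the competitors need only be safe on the resulting larger class (Theorem~\ref{thm:up}).

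For one output and no input limit, the envelope condition is also necessary for a linear controller to be optimal. We prove this among fail-safe controllers when the class has a largest gain, and among safe controllers when the class is concave and contains the zero plant (Theorem~\ref{thm:converse}). We also treat bounded measurement noise (Theorem~\ref{thm:noise}) and bound the loss relative to model-based control in three cases (Theorem~\ref{thm:gap}).

Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:selector} introduces the controllers. Their optimality is studied in Sections~\ref{sec:opt} and~\ref{sec:gap}. Section~\ref{sec:battery} treats fast charging, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

Sequences are indexed by $\mathbb{N}_0$ and vanish at negative indices. Inequalities hold entrywise, and ``increasing'' and ``decreasing'' are meant in the weak sense. We write $\one$ for the unit step, $\delta^d$ for the unit pulse at time $d$, and $\delta=\delta^0$. Convolution is denoted by $*$, and $g^{-1}$ is the convolution inverse of $g$, which exists when $g_0\neq0$. We set $\nabla u_t=u_t-u_{t-1}$ and $U=\one*u$. The \emph{history} of $u$ at time $t$ is
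$$
u_{[t]}=(u_t,u_{t-1},\dots,u_0,0,\dots),\qquad u_{[-1]}=0.
$$
With $\langle g,\xi\rangle=\sum_kg_k\xi_k$, we have $\langle g,u_{[t]}\rangle=(g*u)_t$.

\section{MONOTONE OPTIMAL CONTROL WITHOUT A MODEL}\label{sec:problem}

Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t),\quad y_t=h(x_t,u_t),\quad x_0=0,
\end{equation}
where $f(0,0)=0$, $h(0,0)=0$, $u_t$ is scalar and $y_t\in\mathbb{R}^p$. The aim is to maximize $J=\sum_{t=0}^{t_f}L(x_t,u_t)$ while maintaining
\begin{equation}\label{eq:limits}
0\le u_t\le u_{\max},\quad y_t\le r\quad\text{for all }t\in\mathbb{N}_0.
\end{equation}
Here $r_i>0$ and $u_{\max}\in(0,\infty]$.

Let $\HH$ be the set of finitely supported real sequences with entries in $[0,u_{\max}]$. Since zero inputs leave the system at rest, $y_t=P(u_{[t]})$ for a map $P:\HH\to\mathbb{R}^p$, which we call the \emph{plant}. When $f$ and $h$ are continuously differentiable, the gradient of $P_i$ has entries
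$$
g_k=\partial y_{i,t}/\partial u_{t-k}.
$$
We call it an \emph{incremental impulse response}. It depends on the history, and it is non-negative when $f$ and $h$ are increasing.

\begin{assumption}[prior knowledge]\label{ass:prior}
For each output, we are given a non-empty convex set $\G_i$ of non-negative sequences that is compact under pointwise convergence. The plant belongs to the class $\PP$ of all maps $P$ with $P(0)=0$ and
\begin{equation}\label{eq:class}
P_i(\xi)-P_i(\eta)\le\sigma_i(\xi-\eta)
\end{equation}
for all $i$ and $\xi,\eta\in\HH$, where $\sigma_i(\cdot)=\max_{g\in\G_i}\langle g,\cdot\rangle$.
\end{assumption}

By the mean value theorem, (\ref{eq:class}) holds if all incremental impulse responses of output $i$ lie in $\G_i$. In particular, $\PP$ contains the linear plants $y_i=g_i*u$ with $g_i\in\G_i$. Every plant in $\PP$ is monotone, since $\sigma_i(\xi-\eta)\le0$ for $\xi\le\eta$. No bound on the state dimension is imposed.

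\begin{definition}
A \emph{controller} is any sequence of maps $(y_0,\dots,y_{t-1})\mapsto u_t\in[0,u_{\max}]$. It is \emph{safe} if (\ref{eq:limits}) holds on every plant in $\PP$. It is \emph{fail-safe} if, on every plant in $\PP$ and for every $t$, the frozen input $(u_0,\dots,u_t,u_t,u_t,\dots)$ satisfies (\ref{eq:limits}).
\end{definition}

Fail-safe controllers are safe, by causality. They tolerate an actuator that sticks or stops receiving commands. The same requirement underlies reference governors~\cite{RG}.

\begin{definition}
A controller is \emph{uniformly optimal} in a family of controllers if it belongs to the family and, on every plant in $\PP$, its input $u$ satisfies $U\ge U'$ for the input $u'$ of every other member on the same plant.
\end{definition}

Uniform optimality implies both worst-case optimality and Bayesian optimality for every prior distribution on $\PP$. Any two uniformly optimal controllers generate the same inputs.

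The inequality $U\ge U'$ orders every cost that increases with the cumulative inputs. These include the linear monotone costs of~\cite{TDJ}, which equal $(\ell*U)_{t_f}$ for the impulse response $\ell\ge0$ from $u$ to $L$. The stronger inequality $u\ge u'$ orders $J$ whenever $f$ and $L$ are increasing.

\subsection{Related problems}

Simple robust regulators for plants with monotone step responses go back to~\cite{Astrom}. Zhao and Guo~\cite{ZG} give PID gains that regulate whole classes of nonlinear plants. The fastest monotone PI tuning for a known first-order plant with delay is studied in~\cite{Gul}, and constrained output feedback for known linear models in~\cite{Menner}. These works do not compare a PI loop with all causal controllers. Comparisons of that kind were made for stabilization by Xie and Guo~\cite{XG}.

Lipschitz bounds are used to certify inputs in safe optimization~\cite{Sui} and in learning reference governors~\cite{LRG}. The latter is the closest setting to ours, with guarantees of safety and convergence. Our worst-case plant is McShane's extension~\cite{McShane}, which is also a standard tool in set-membership identification~\cite{MN}. The loops below have the structure of internal model control~\cite{IMC}, and their anti-windup is the conditioning technique of~\cite{Hanus}. To our knowledge, the plant-by-plant optimality of this structure and its converse are new.

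\section{SELECTOR CONTROL STRATEGIES}\label{sec:selector}

\subsection{General form}

Call a sequence $\gamma$ with $\gamma_0=1$ a \emph{shape} if $\rho=\one*\gamma^{-1}$ is non-negative and, when $u_{\max}<\infty$, also decreasing. Put $q=\delta-\gamma^{-1}$. Then $q_0=0$, and $q\ge0$ when $u_{\max}<\infty$. The filtered input $w=\gamma*u$ satisfies
\begin{equation}\label{eq:w}
w=u+q*w,\qquad u=\rho*\nabla w,\qquad U=\rho*w.
\end{equation}

\begin{assumption}[envelope]\label{ass:env}
There are a shape $\gamma$ and sequences $a_i\ge0$ with $K_i=\sum_ka_{i,k}\in(0,\infty)$ such that
$$
a_i*\gamma\in\G_i,\qquad g*\gamma^{-1}\le a_i\quad\text{for all }g\in\G_i.
$$
\end{assumption}

We call $a_i*\gamma$ the \emph{envelope} of output $i$. For $\gamma=\delta$, the assumption says that each $\G_i$ has a greatest element that is summable and non-zero.

Let $e_{i,t}=r_i-y_{i,t-1}$ be the latest available error. The \emph{selector} is
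\begin{align}
u^{(i)}_t&=\frac{e_{i,t}+(a_i*w)_{t-1}}{K_i}-(q*w)_t,\nonumber\\
u_t&=\min\{u_{\max},u^{(1)}_t,\dots,u^{(p)}_t\}.\label{eq:selector}
\end{align}
Each loop is linear and time-invariant, and uses only its own error and the previously applied inputs.

Define the \emph{mismatch} between envelope and plant by
$$
m_i(\xi)=\langle a_i*\gamma,\xi\rangle-P_i(\xi),
$$
and put $\mu_{i,t}=m_i(u_{[t]})=(a_i*w)_t-y_{i,t}$. Then (\ref{eq:selector}) is equivalent to
\begin{equation}\label{eq:wform}
w_t=\min\Big\{u_{\max}+(q*w)_t,\ \min_i\frac{r_i+\mu_{i,t-1}}{K_i}\Big\}.
\end{equation}

\subsection{Familiar special cases}

\emph{Class 1 (exponentially fading memory).} Let
$$
\G_i=\{g:\ 0\le g_k\le C_i\lambda_i^k\},
$$
with $C_i>0$ and $\lambda_i\in[0,1)$. This is a monotone, nonlinear version of a standard prior in robust identification~\cite{HJN}. Suitable constants exist, for instance, if the Jacobians of $f$ and $h$ are non-negative and bounded and $\partial f/\partial x$ is bounded entrywise by a Schur stable matrix. Take $\gamma=\delta$ and $a_{i,k}=C_i\lambda_i^k$. The loops become
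\begin{align}
u^{(i)}_t&=k^p_ie_{i,t}+I_{i,t},\qquad I_{i,0}=0,\nonumber\\
I_{i,t+1}&=I_{i,t}+k^I_ie_{i,t}+k^w_i\big(u_t-u^{(i)}_t\big),\label{eq:PI}
\end{align}
with
$$
k^p_i=\frac{1-\lambda_i}{C_i},\quad k^w_i=1-\lambda_i,\quad k^I_i=k^p_ik^w_i.
$$
Indeed, these gains give $I_{i,t+1}=\lambda_iI_{i,t}+(1-\lambda_i)u_t$, so that $I_{i,t}=(a_i*u)_{t-1}/K_i$. This is the scheme of~\cite[Sec.~V]{TDJ} without derivative action, driven by the latest available measurement.

\emph{Class 2 (concave step responses).} For $b_i>0$ and $\lambda\in[0,1]$, let
$$
\G_i=\{g\ge0:\ g_0\le b_i,\ g_{k+1}\le\lambda g_k\}.
$$
Take $\gamma_k=\lambda^k$, so that $\gamma^{-1}=\delta-\lambda\delta^1$, and $a_i=b_i\delta$. The loops are again (\ref{eq:PI}), now with $k^p_i=1/b_i$, $k^w_i=1-\lambda$ and $k^I_i=k^p_ik^w_i$. For $\lambda=1$, they are proportional controllers.

\emph{Class 3 (integrating plants).} For any summable $a_i\ge0$ other than zero, let
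$$
\G_i=\{g\ge0:\ \nabla g\le a_i\}.
$$
This allows integrators, delays and S-shaped step responses. With $\gamma=\one$, the loops are
$$
u^{(i)}_t=\frac1{K_i}\Big(e_{i,t}-\sum_{k\ge1}u_{t-k}\sum_{j\ge k}a_{i,j}\Big).
$$

\emph{Class 4 (concave step responses with feedthrough).} For $b_i>0$ and $\varepsilon\in[0,1]$, let $\G_i$ consist of the sequences with
$$
0\le g_0\le b_i,\qquad \varepsilon g_0\ge g_1\ge g_2\ge\dots\ge0.
$$
Take $\gamma=(1,\varepsilon,\varepsilon,\dots)$ and $a_i=b_i\delta$. Then $\rho_t=(1-\varepsilon)^t$. The sequence $\psi=g*\gamma^{-1}=\rho*\nabla g$ has $\psi_0=g_0$ and $\psi_1=g_1-\varepsilon g_0\le0$. For $k\ge2$, induction gives $\psi_k=(1-\varepsilon)\psi_{k-1}+\nabla g_k\le0$. Thus Assumption~\ref{ass:env} holds. Since $\nabla w_t=u_t-(1-\varepsilon)u_{t-1}$, the selector is
\begin{equation}\label{eq:leaky}
u_t=\min\Big\{u_{\max},\ (1-\varepsilon)u_{t-1}+\min_i\frac{e_{i,t}}{b_i}\Big\}.
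\end{equation}

\section{OPTIMALITY OF SELECTOR CONTROL}\label{sec:opt}

A uniformly optimal safe controller need not exist. Let $p=1$, $r=6$, $u_{\max}=\infty$ and
$$
\G_1=\{g:\ 0\le g\le(1,2,0,0,\dots)\}.
$$
The open-loop inputs $(3,0,0,\dots)$ and $(2,2,2,\dots)$ are both safe. A uniformly optimal controller would therefore need $U_0\ge3$ and $U_1\ge4$. On the plant $y_t=u_t+2u_{t-1}$, this gives $y_1=U_0+U_1>6$. Hence some condition on the class or on the competitors is needed.

We use two lemmas. The first produces a plant that a controller cannot distinguish from the true one.

\begin{lemma}\label{lem:ext}
Let $(\xi^s,y_s)\in\HH\times\mathbb{R}^p$, $-1\le s<t$, satisfy $\xi^{-1}=0$, $y_{-1}=0$ and $y_{i,s}-y_{i,s'}\le\sigma_i(\xi^s-\xi^{s'})$ for all $i,s,s'$. Then
\begin{equation}\label{eq:ext}
\hat P^t_i(\xi)=\min_{-1\le s<t}\big\{y_{i,s}+\sigma_i(\xi-\xi^s)\big\}
\end{equation}
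is the greatest plant in $\PP$ that interpolates these data. If the data are the histories and outputs generated by a controller on $P\in\PP$, then this controller applies the same inputs $u_0,\dots,u_t$ on $\hat P^t$ as on $P$.
\end{lemma}
\begin{proof}
Since $\sigma_i$ is subadditive, each term in the minimum satisfies (\ref{eq:class}), and hence so does the minimum. The hypothesis gives $\hat P^t(\xi^s)=y_s$, including $\hat P^t(0)=0$. By (\ref{eq:class}), every other interpolating plant lies below each term. The last claim follows by induction on time, since equal past outputs produce equal inputs.
\end{proof}

The second shows that a larger filtered input reveals a larger mismatch.

\begin{lemma}\label{lem:mis}
Let Assumptions~\ref{ass:prior} and~\ref{ass:env} hold. If $w'=\gamma*u'$ and $w=\gamma*u$ satisfy $w'\le w$ on $[0,t]$, then $m_i(u'_{[t]})\le m_i(u_{[t]})$.
\end{lemma}
\begin{proof}
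By (\ref{eq:class}) and Assumption~\ref{ass:env},
\begin{align*}
P_i(u_{[t]})-P_i(u'_{[t]})&\le\max_{g\in\G_i}\big(g*\gamma^{-1}*(w-w')\big)_t\\
&\le\big(a_i*(w-w')\big)_t,
\end{align*}
which is the claim.
\end{proof}

\subsection{Sufficient conditions}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:prior} and~\ref{ass:env} hold. Then the selector (\ref{eq:selector}) is safe, and it is fail-safe if $\gamma=\delta$. It is uniformly optimal
\begin{itemize}
\item[(a)] among all fail-safe controllers, if $\gamma=\delta$;
\item[(b)] among all safe controllers, if each $a_i$ has a single non-zero entry;
\item[(c)] among all safe controllers, if $\gamma=\one$.
\end{itemize}
In each case, the input $u'$ of any competitor on the same plant satisfies $\gamma*u'\le\gamma*u$. In case (a), this means $u'_t\le u_t$ for all $t$.
\end{theorem}

Case (a) covers Class~1, case (b) covers Classes~2 and~4, and case (c) covers Class~3.

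\begin{proof}
\emph{Step 1: the selector is safe.} We first show that $w$ is increasing. By (\ref{eq:wform}), $w_0>0=w_{-1}$. Let $t\ge1$ and suppose that $w$ is increasing up to time $t-1$. By (\ref{eq:w}), the inputs up to that time are non-negative. Lemma~\ref{lem:mis}, applied to $u$ and its delay $\delta^1*u$, gives $\mu_{i,t-2}\le\mu_{i,t-1}$. If $u_{\max}<\infty$, then $q\ge0$ also gives $(q*w)_{t-1}\le(q*w)_t$. Thus $w_{t-1}\le w_t$ by (\ref{eq:wform}).

It follows that $w$ and all $\mu_i$ are increasing and that $u\ge0$. Consequently,
\begin{equation}\label{eq:safe}
y_{i,t}=(a_i*w)_t-\mu_{i,t}\le K_iw_t-\mu_{i,t-1}\le r_i.
\end{equation}
Suppose that $\gamma=\delta$ and the input is frozen at time $t$. It remains increasing, so the mismatch remains at least $\mu_{i,t-1}$. All later outputs are then at most $K_iu_t-\mu_{i,t-1}\le r_i$.

\emph{Step 2: a bound on every competitor.} Let a competitor generate $u'$ on $P$, and put $w'=\gamma*u'$. We claim that, for all $i$ and $t$,
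\begin{equation}\label{eq:necessary}
K_iw'_t\le r_i+M_{i,t},\quad M_{i,t}=\max_{-1\le s<t}m_i(u'_{[s]}).
\end{equation}
Fix $t$ and form $\hat P^t$ from the competitor's data. Since $a_i*\gamma\in\G_i$, we have $\sigma_i(\cdot)\ge\langle a_i*\gamma,\cdot\rangle$, and therefore
\begin{equation}\label{eq:lower}
\hat P^t_i(\xi)\ge\langle a_i*\gamma,\xi\rangle-M_{i,t}.
\end{equation}
Run the competitor on $\hat P^t$, freezing its input at time $t$ in case (a). Call the resulting input $u''$ and put $w''=\gamma*u''$. By Lemma~\ref{lem:ext}, $u''=u'$ on $[0,t]$. By hypothesis, $u''$ is feasible on $\hat P^t$, so (\ref{eq:lower}) gives
$$
(a_i*w'')_\tau\le r_i+M_{i,t}\quad\text{for all }\tau.
$$
In case (b), $a_i=K_i\delta^{d}$ for some $d$, and $\tau=t+d$ yields (\ref{eq:necessary}). In cases (a) and (c), we have $w''\ge0$ and $w''_s\ge w'_t$ for $s\ge t$. Hence
$$
(a_i*w'')_\tau\ge w'_t\sum_{k=0}^{\tau-t}a_{i,k},
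$$
and letting $\tau\to\infty$ yields (\ref{eq:necessary}).

\emph{Step 3: comparison.} Let $u'$ be any input with values in $[0,u_{\max}]$ that satisfies (\ref{eq:necessary}). Suppose that $w'\le w$ before time $t$. Lemma~\ref{lem:mis} and Step~1 give
$$
M_{i,t}\le\max_{-1\le s<t}\mu_{i,s}=\mu_{i,t-1}.
$$
If $u_{\max}<\infty$, we also have
$$
w'_t=u'_t+(q*w')_t\le u_{\max}+(q*w)_t.
$$
Thus $w'_t$ is at most every term in (\ref{eq:wform}), so $w'_t\le w_t$. By induction $w'\le w$, and then $U'=\rho*w'\le\rho*w=U$.
\end{proof}

\begin{remark}
The proof explains why learning gives no advantage. By (\ref{eq:necessary}), a controller can only go as far as the mismatch it has observed allows. By Lemma~\ref{lem:mis}, the controller that has gone furthest has observed the most. For the selector, the latest observation is the largest one, so older data can be discarded. Note also that the optimal controller depends on $\G_i$ only through its envelope. Lower bounds on the impulse responses that retain the envelope do not improve performance.
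\end{remark}

In practice, an envelope may have been established only for inputs that rise. Fix summable non-zero sequences $a_i\ge0$. Let $\PP^\uparrow$ be the class of increasing maps $P$ with $P(0)=0$ such that
\begin{equation}\label{eq:up}
P_i(\xi)-P_i(\eta)\le\langle a_i,\xi-\eta\rangle
\end{equation}
whenever $\xi\ge\eta$ are histories of increasing inputs. This class contains discontinuous plants in which an overload has irreversible effects. On it, competitors need not be assumed fail-safe.

\begin{theorem}\label{thm:up}
The selector with $\gamma=\delta$ is safe on $\PP^\uparrow$. On each plant in $\PP^\uparrow$, every controller that is safe on $\PP^\uparrow$ generates an input $u'\le u$.
\end{theorem}
\begin{proof}
Step~1 above uses Lemma~\ref{lem:mis} only for an increasing input and its delay, where (\ref{eq:up}) suffices. So the selector is safe and $u$ is increasing.

Suppose that $u'\le u$ before time $t$, and let $\zeta=u_{[t-1]}$. For $\xi\in\HH$, put $\xi^\uparrow_k=\max_{j\ge k}\xi_j$. Define $\hat P(\xi)=P(\xi)$ if $\xi\le\zeta$, and otherwise
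\begin{equation}\label{eq:latch}
\hat P_i(\xi)=P_i(\xi^\uparrow\wedge\zeta)+\langle a_i,(\xi^\uparrow-\zeta)^+\rangle,
\end{equation}
where the minimum $\wedge$ and the positive part are entrywise. Both formulas are increasing in $\xi$. If $\eta\le\xi$ and $\eta\le\zeta$, then $\eta\le\xi^\uparrow\wedge\zeta$. Hence $\hat P$ is increasing.

For a history of an increasing input, $\xi^\uparrow=\xi$ and (\ref{eq:latch}) is valid in both cases. Moreover, $\xi\wedge\zeta$ is again such a history, and $\xi=\xi\wedge\zeta+(\xi-\zeta)^+$. It follows that $\hat P$ satisfies (\ref{eq:up}), so $\hat P\in\PP^\uparrow$.

Since $u'_{[s]}\le u_{[s]}\le\zeta$ for $s<t$, the competitor also applies $u'_0,\dots,u'_t$ on $\hat P$. Suppose that $u'_t>u_t$. Then $u'_t$ exceeds every entry of $\zeta$. At every time $\tau\ge t$, the competitor's history $\xi$ on $\hat P$ therefore falls under (\ref{eq:latch}), and $\xi^\uparrow_k\ge u'_t$ for $k\le\tau-t$. For large $\tau$, we have $\xi^\uparrow\ge\zeta$. Safety and $\tau\to\infty$ now give
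$$
r_i\ge P_i(\zeta)+K_iu'_t-\langle a_i,\zeta\rangle=K_iu'_t-\mu_{i,t-1}
$$
for all $i$. By (\ref{eq:wform}), $u'_t\le u_t$, a contradiction.
\end{proof}

\subsection{Necessary and sufficient conditions}

We next show that envelopes are forced by the optimality of a linear loop. Take one output and drop its index. A controller is \emph{linear} if $u=\pi*e$ on every plant in $\PP$, for a fixed sequence $\pi$.

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{ass:prior} hold with $p=1$ and $u_{\max}=\infty$.
\begin{itemize}
\item[1)] Suppose that the gain $\sum_kg_k$ attains a finite positive maximum on $\G$. Some linear controller is uniformly optimal among fail-safe controllers if and only if $\G$ has a greatest element.
\item[2)] Suppose that $\G\ne\{0\}$ contains $0$ and consists of decreasing sequences. Some linear controller is uniformly optimal among safe controllers if and only if there is $\bar g\in\G$ with $\bar g_0>0$ and $g*\bar g^{-1}\le\delta$ for all $g\in\G$.
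\end{itemize}
In both cases, the optimal controller is (\ref{eq:selector}).
\end{theorem}
\begin{proof}
\emph{Sufficiency.} With one loop and no input limit, (\ref{eq:selector}) is linear. Part~1 follows from Theorem~\ref{thm:main}(a). In part~2, take $\gamma=\bar g/\bar g_0$ and $a=\bar g_0\delta$. The entries of $\nabla\gamma$ after the first are non-positive, so $\rho=(\nabla\gamma)^{-1}\ge0$. Theorem~\ref{thm:main}(b) applies.

\emph{Necessity in part~1.} Let $u=\pi*e$ be uniformly optimal, and let $\bar g\in\G$ have the maximal gain $K$. The constant input $r/K$ is fail-safe, so $u_0\ge r/K$. Following the optimal controller until time $t$ and then holding the input is also fail-safe. Comparing cumulative inputs at time $t+1$ shows that $u$ is increasing on every plant.

On the linear plant $\bar g$, fail-safety requires $Ku_t\le r$. Hence $u=(r/K)\one$ on this plant, and
$$
e=r\one-\delta^1*\bar g*u=(K\delta-\delta^1*\bar g)*u.
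$$
Since $u_0\ne0$, this identifies $\pi=(K\delta-\delta^1*\bar g)^{-1}$.

Now take $g\in\G$ and $\theta\in(0,1]$. On the linear plant $(1-\theta)\bar g+\theta g$, the closed loop satisfies
$$
K\nabla u=r\delta+\theta\,\delta^1*(\bar g-g)*\nabla u.
$$
For fixed $t$ and $\theta\to0$, this gives
$$
\nabla u_{t+1}=\theta r(\bar g_t-g_t)/K^2+O(\theta^2).
$$
Since $u$ is increasing, $g\le\bar g$.

\emph{Necessity in part~2.} Let $u=\pi*e$ be uniformly optimal, and put $b=\max_{g\in\G}g_0>0$. We proceed in four steps.

(i) \emph{On every plant and at every time,}
\begin{equation}\label{eq:tight}
\min_{-1\le s<t}\big\{y_s+\sigma(u_{[t]}-u_{[s]})\big\}=r.
\end{equation}
The left side is $\hat P^t(u_{[t]})$, which is at most $r$ by safety and Lemma~\ref{lem:ext}. Suppose that it equals $r-b\eta$ with $\eta>0$. Modify the controller so that, after observing exactly these outputs, it applies $u_t+\eta$ and then zero forever. On every plant consistent with the observations, the output at time $t$ is at most $r$. It cannot rise afterwards, because $u_{\tau+1}=0$ implies
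\begin{equation}\label{eq:off}
\langle g,u_{[\tau+1]}-u_{[\tau]}\rangle=\sum_k(g_{k+1}-g_k)u_{\tau-k}\le0
\end{equation}
for all $g\in\G$. The modified controller is safe and has a larger $U_t$, a contradiction.

At $t=0$, (\ref{eq:tight}) gives $\pi_0=1/b$. We may therefore define $\bar g=(\nabla\pi)^{-1}$. Then $\bar g_0=b$, and the controller reads $\bar g*\nabla u=e$.

(ii) \emph{Every sequence $0<y_0<\dots<y_t<r$ occurs as a closed-loop output.} Suppose that $y_0,\dots,y_{t-1}$ occurs. For $-1\le s<t$, (\ref{eq:tight}) gives $y_t-y_s\le\sigma(u_{[t]}-u_{[s]})$. Since $0\in\G$, we also have $y_s-y_t\le0\le\sigma(u_{[s]}-u_{[t]})$. Lemma~\ref{lem:ext} supplies a plant that produces $y_0,\dots,y_t$.

(iii) \emph{The sequence $\bar g$ belongs to $\G$.} Fix $t\ge1$ and $0<y_0<\dots<y_{t-2}<r$, and let $y_{t-1}$ vary in $(y_{t-2},r)$. The inputs before time $t$ are then fixed, while $u_t$ is a strictly decreasing affine function of $y_{t-1}$.

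For $s\le t-2$, the term $y_s+\sigma(u_{[t]}-u_{[s]})$ depends on $y_{t-1}$ only through $u_t$. Where it equals $r>y_s$, any maximizer $g$ in $\sigma$ is non-zero, so $g_0>0$. The term is then greater than $r$ for every larger $u_t$. Thus it equals $r$ for at most one value of $y_{t-1}$.

With finitely many exceptions, the minimum in (\ref{eq:tight}) is therefore attained at $s=t-1$. By continuity,
$$
\sigma\big((\nabla u)_{[t]}\big)=e_t=\big\langle\bar g,(\nabla u)_{[t]}\big\rangle
$$
whenever $r=e_0>e_1>\dots>e_t>0$. The positive multiples of these error vectors form an open subset of $\mathbb{R}^{t+1}$, and the linear map from them to $(\nabla u)_{[t]}$ is invertible. So the convex, positively homogeneous function $\sigma(\cdot)-\langle\bar g,\cdot\rangle$ vanishes on an open subset of $\mathbb{R}^{t+1}$. It is therefore non-negative on all of $\mathbb{R}^{t+1}$. By separation, some element of $\G$ agrees with $\bar g$ on $[0,t]$. Since $t$ is arbitrary and $\G$ is closed, $\bar g\in\G$.

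(iv) \emph{The sequence $\bar g$ is an envelope.} Take $g\in\G$ and put $\beta=\delta-g*\bar g^{-1}$. On the linear plant $(1-\theta)\bar g+\theta g$, we have $\nabla y=e-\theta\beta*e$. Since $e_0=r$,
$$
e_{t+1}=e_t-\nabla y_t=\theta(\beta*e)_t=\theta r\beta_t+O(\theta^2).
$$
Safety requires $e\ge0$, so $\beta\ge0$.
\end{proof}

Suppose that each of several outputs satisfies the hypothesis of part~1. By Theorems~\ref{thm:main} and~\ref{thm:converse}, there are linear loops that form a uniformly optimal fail-safe selector for every subset of the constraints if and only if every $\G_i$ has a greatest element.

\subsection{Measurement noise}

Suppose that the controller receives $\tilde y_t=y_t+n_t$, where $|n_{i,t}|\le\nu_i$. Safety and fail-safety are now required for all such noise sequences. The optimal controller only needs a safety margin and a peak hold.

\begin{theorem}\label{thm:noise}
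Let Assumptions~\ref{ass:prior} and~\ref{ass:env} hold. Replace $\mu_{i,t-1}$ in (\ref{eq:wform}) by $\hat\mu_{i,t}$, where $\hat\mu_{i,0}=0$ and
$$
\hat\mu_{i,t+1}=\max\big\{\hat\mu_{i,t},\ (a_i*w)_t-\tilde y_{i,t}-\nu_i\big\}.
$$
Then all conclusions of Theorem~\ref{thm:main} hold, with controllers compared on the same plant and the same noise sequence.
\end{theorem}
\begin{proof}
Each $\hat\mu_i$ is increasing. As in Step~1, it follows that $w$ and $\mu_i$ are increasing. The value $\hat\mu_{i,t}$ is the largest of $0$ and the numbers $\mu_{i,s}-n_{i,s}-\nu_i$ for $0\le s<t$. Hence $\hat\mu_{i,t}\le\mu_{i,t-1}$, and the rest of Step~1 is unchanged.

In Step~2, form (\ref{eq:ext}) with the values $\tilde y'_{i,s}+\nu_i$ for $s\ge0$ and the value $0$ for $s=-1$. The resulting map satisfies (\ref{eq:class}) and $P_i\le\hat P^t_i\le\sigma_i$, so it belongs to $\PP$. Also,
$$
\tilde y'_{i,s}-\nu_i\le P_i(u'_{[s]})\le\hat P^t_i(u'_{[s]})\le\tilde y'_{i,s}+\nu_i.
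$$
It thus reproduces the competitor's measurements under admissible noise. Consequently, (\ref{eq:lower}) and (\ref{eq:necessary}) hold with $M_{i,t}$ replaced by the largest of $0$ and the numbers $m_i(u'_{[s]})-n_{i,s}-\nu_i$ for $0\le s<t$. In the induction of Step~3, Lemma~\ref{lem:mis} bounds this quantity by $\hat\mu_{i,t}$.
\end{proof}

\section{COMPARISON WITH MODEL-BASED CONTROL}\label{sec:gap}

We return to exact measurements and compare the selector with inputs chosen with full knowledge of the plant.

\begin{theorem}\label{thm:gap}
Let Assumptions~\ref{ass:prior} and~\ref{ass:env} hold with $u_{\max}<\infty$. Let $u'$ be any input with values in $[0,u_{\max}]$, and let $y'$ be its output.
\begin{itemize}
\item[1)] In Class~2, suppose that $b_iu_{\max}\le r_i$ for all $i$. If $y'_i\le r_i-b_iu_{\max}$ on $[0,t_f]$ for all $i$, then $U'\le U$ on $[0,t_f]$.
\item[2)] In Class~4, suppose that $b_iu_{\max}\le r_i$ for all $i$. Let the plant be a continuously differentiable system (\ref{eq:sys}) whose incremental impulse responses lie in $\G_i$ and have $g_0>0$. If $y'_i\le r_i-\varepsilon b_iu_{\max}$ on $[0,t_f]$ for all $i$, then $U'\le U$ on $[0,t_f]$.
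\item[3)] Let $\gamma=\delta$. Suppose that the steady-state maps $\bar P_i(v)=\lim_tP_i(v\one_{[t]})$ have difference quotients at least $\kappa_i>0$. Let $u^\star$ be the largest $v\in[0,u_{\max}]$ with $\bar P(v)\le r$, and put
$$
D=\sum_i\kappa_i^{-1}\sum_k(k+1)a_{i,k}.
$$
Then $u_t\le u^\star$ and $\sum_t(u^\star-u_t)\le Du^\star$. If the plant is linear and $y'\le r$, then $U'_t-U_t\le2Du_{\max}$ for all $t$.
\end{itemize}
\end{theorem}
\begin{proof}
When $a_i=b_i\delta$, the inequalities
\begin{equation}\label{eq:margin}
y'_{i,t-1}+b_i\nabla w'_t\le r_i
\end{equation}
read $b_iw'_t\le r_i+m_i(u'_{[t-1]})$. They imply (\ref{eq:necessary}), and hence $U'\le U$ by Step~3 of Theorem~\ref{thm:main}. In Class~2, $\nabla w'_t=(\nabla\gamma*u')_t\le u'_t\le u_{\max}$. This proves part~1.

For part~2, let $u^{br}_t$ be the largest value in $[0,u_{\max}]$ that respects the lowered limits at time $t$. It exists by (\ref{eq:off}). Either it equals $u_{\max}$, or some output is at its lowered limit.

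We first show that $U'\le U^{br}$, a nonlinear counterpart of~\cite[Thm.~3]{TDJ}. Let $t\le t_f$ be the first time with $U'_t>U^{br}_t$. Then $u^{br}_t<u'_t\le u_{\max}$, so some $y^{br}_{i,t}$ is at its limit. By the mean value theorem, there is $g\in\G_i$ with $g_0>0$ and
$$
y'_{i,t}-y^{br}_{i,t}=\big(\nabla g*(U'-U^{br})\big)_t.
$$
Since $\nabla g_k\le0$ for $k\ge1$, the right side is positive. This contradicts the feasibility of $u'$.

It remains to verify (\ref{eq:margin}) for $u^{br}$. At $t=0$, it follows from $b_iu_{\max}\le r_i$. For $t\ge1$, it suffices to show $\nabla w^{br}_t\le\varepsilon u_{\max}$, that is,
\begin{equation}\label{eq:slew}
\nabla u^{br}_t\le\varepsilon(u_{\max}-u^{br}_{t-1}).
\end{equation}
This is clear if $u^{br}_{t-1}=u_{\max}$. Otherwise, some output $i$ is at its limit at time $t-1$. For some $g\in\G_i$ with $g_0>0$, we then have
\begin{align*}
0\ge\nabla y^{br}_{i,t}&=g_0\nabla u^{br}_t+g_1u^{br}_{t-1}\\
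&\quad-\sum_{k\ge1}(g_k-g_{k+1})u^{br}_{t-1-k}\\
&\ge g_0\nabla u^{br}_t-g_1(u_{\max}-u^{br}_{t-1}).
\end{align*}
Since $g_1\le\varepsilon g_0$, this gives (\ref{eq:slew}).

In part~3, $\bar P_i$ exists by monotonicity and is $K_i$-Lipschitz, so $u^\star$ is well defined. Fail-safety and monotonicity give $\bar P(u_t)\le r$, that is, $u_t\le u^\star$. If $u_t<u^\star$, some loop $i$ is selected. As $u$ is increasing, $y_{i,t-1}\le\bar P_i(u_t)$. Therefore
$$
\kappa_i(u^\star-u_t)\le e_{i,t}=\sum_ka_{i,k}(u_t-u_{t-1-k}).
$$
The differences on the right are non-negative, and $\sum_t(u_t-u_{t-1-k})\le(k+1)u^\star$. Summing over $t$ and $i$ proves the first bound.

Now let the plant be linear. If $u^\star=u_{\max}$, then $U'_t\le(t+1)u^\star$. Otherwise, some output has an impulse response $g\le a_i$ whose gain $\kappa\ge\kappa_i$ satisfies $\kappa u^\star=r_i$. Summing its constraints gives
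$$
(t+1)r_i\ge\sum_{s=0}^ty'_{i,s}\ge\kappa U'_t-u_{\max}\sum_kkg_k.
$$
In both cases, $U'_t\le(t+1)u^\star+Du_{\max}$. Combining this with the first bound completes the proof.
\end{proof}

The constant $D$ is finite in Class~1. Thus, on linear plants in this class with positive gains, the PI selector is within a horizon-independent constant of the largest feasible cumulative input. This holds even when bang-ride control is not optimal.

\section{APPLICATION TO FAST CHARGING}\label{sec:battery}

Consider one or more isothermal cells in series, charged from rest by a current $u_t\le u_{\max}<\infty$ with sampling time $t_s$. The state of charge is an increasing affine function of $U_{t-1}$. A controller that maximizes $U$ at all times therefore minimizes the time needed to reach every state of charge.

Let the constrained voltages, measured from their rest values, be $y_{i,t}=h_i(z_t,u_t)$. Suppose that each internal variable $z_j$ satisfies
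\begin{equation}\label{eq:memory}
t_s\omega_j=\frac{\partial z_{j,t}}{\partial u_{t-1}}\ge\frac{\partial z_{j,t}}{\partial u_{t-2}}\ge\dots\ge0
\end{equation}
along every input, for a constant $\omega_j$. We verify this below for two model families. All model functions are assumed continuously differentiable, and extended beyond their physical range so that the stated bounds hold globally.

\begin{corollary}\label{cor:battery}
Suppose that (\ref{eq:memory}) holds, that each $h_i$ is increasing in $z$, and that for some $\varepsilon\le1$,
$$
0<\frac{\partial h_i}{\partial u}\le b_i,\qquad t_s\sum_j\omega_j\frac{\partial h_i}{\partial z_j}\le\varepsilon\frac{\partial h_i}{\partial u}.
$$
Then the charging law (\ref{eq:leaky}) respects all limits. At every time, it has delivered at least as much charge as any controller that is safe on Class~4. If $b_iu_{\max}\le r_i$ for all $i$, it has also delivered at least as much charge as any current profile in $[0,u_{\max}]$ that respects the limits $r_i-\varepsilon b_iu_{\max}$.
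\end{corollary}
\begin{proof}
By the chain rule, the incremental impulse responses belong to Class~4 and have $g_0>0$. Apply Theorem~\ref{thm:main}(b) and part~2 of Theorem~\ref{thm:gap}.
\end{proof}

The design needs an upper bound $b_i$ on the instantaneous resistance and a lower bound $t_s/\varepsilon$ on a time constant. For fixed bounds, the lost voltage margin is proportional to $t_s$.

\subsection{Single-Particle Models}

Divide a particle into shells with volumes $V_1,\dots,V_N$, numbered from the surface. Let $c_j$ be the deviation of the concentration from rest, with its sign and units chosen so that $u$ is the inflow. Consider
$$
V_j(c_{j,t+1}-c_{j,t})=t_s(\varphi_{j-1}-\varphi_j),
$$
where $\varphi_0=u_t$, $\varphi_N=0$, and the other fluxes $\varphi_j=\varphi_j(c_{j,t},c_{j+1,t})$ vanish at rest. Assume that
$$
\alpha_j=\frac{t_s}{V_j}\frac{\partial\varphi_j}{\partial c_j},\qquad
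\beta_j=-\frac{t_s}{V_{j+1}}\frac{\partial\varphi_j}{\partial c_{j+1}}
$$
are non-negative and satisfy $\alpha_j+\beta_j\le1$. For small $t_s$, this includes any bounded concentration-dependent diffusivity, with $\varphi_j$ proportional to its integral from $c_{j+1}$ to $c_j$.

Fix an input and let $s_{j,t}$ be the derivative of $\sum_{l\ge j}V_lc_{l,t}$ with respect to $u_\tau$. Then $s_{1,t}=t_s$ for $t>\tau$ and $s_{1,t}=0$ otherwise. Moreover, $s_{N+1,t}=0$ and, for $1\le j<N$,
$$
s_{j+1,t+1}=\alpha_js_{j,t}+(1-\alpha_j-\beta_j)s_{j+1,t}+\beta_js_{j+2,t}.
$$
These are convex combinations whose weights do not depend on $\tau$. By induction, $s_{2,t}$ lies in $[0,t_s]$ and increases as $\tau$ decreases. It vanishes at $t=\tau+1$. Since
$$
\partial c_{1,t}/\partial u_\tau=(t_s-s_{2,t})/V_1,\qquad t>\tau,
$$
the surface concentration satisfies (\ref{eq:memory}) with $\omega=1/V_1$. Corollary~\ref{cor:battery} therefore applies to any number of such particles and to nonlinear voltage maps that satisfy its hypotheses.

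\subsection{Equivalent-Circuit Models}

Let $z_j$ be the charge in the $j$th of several nonlinear RC links in series:
$$
z_{j,t+1}=z_{j,t}+t_s\big(u_t-\iota_j(z_{j,t})\big).
$$
The leakage currents satisfy $\iota_j(0)=0$ and $0\le t_s\iota_j'\le1$. The choice $\iota_j=0$ represents the state of charge. Then
$$
\frac{\partial z_{j,t}}{\partial u_{t-k}}=t_s\prod_{s=t-k+1}^{t-1}\big(1-t_s\iota_j'(z_{j,s})\big),
$$
so (\ref{eq:memory}) holds with $\omega_j=1$.

The circuit simulated in~\cite{TDJ} has $g_0=1\,\mathrm{m}\Omega$, $g_1/g_0\approx1.53\cdot10^{-4}$, $u_{\max}=100\,\mathrm{A}$ and $r=200\,\mathrm{mV}$. Both PID tunings tested there violate the voltage limit. Take the rough bounds $b=1.5\,\mathrm{m}\Omega$ and $\varepsilon=10^{-3}$. By Corollary~\ref{cor:battery}, the law (\ref{eq:leaky}) never exceeds $200\,\mathrm{mV}$. It also charges at least as fast as the exact model-based optimum for a limit of $199.85\,\mathrm{mV}$.

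\section{CONCLUSIONS}\label{sec:conclusion}

We compared selector control with all causal controllers that have the same knowledge of a monotone plant. Under an envelope condition, a selector with linear loops is feasible at all times. In the cases of Theorem~\ref{thm:main}, it is also optimal on every plant and for every horizon, among safe or fail-safe controllers as specified there. In the two single-output settings of Theorem~\ref{thm:converse}, the condition is necessary. PI control with back-calculation is the optimal solution for two natural classes.

The results assume a plant initially at rest, non-negative inputs and constant limits. Competitors must be safe on the whole nonlinear class, so a controller that knows a parametric model may do better. Drifting plants and concave envelopes of different shapes remain open.

\end{document}
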